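# Finding KKT Points on the Cube under Higher-Order Smoothness: Tight Bounds in Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bound-constrained nonconvex minimization is a basic task in continuous optimization, and an approximate KKT point is its usual solution concept. We determine the query complexity of finding an $\varepsilon$-KKT point over $[0,1]^d$, jointly in $d$ and $\varepsilon$, for every order of smoothness.

Suppose that the derivatives of orders $1,\dots,p$ are $1$-Lipschitz, that the initial gap is at most one, and that $d$ and $1/\varepsilon$ exceed a polylogarithmic threshold. Then the optimal number of gradient queries is
$$
\widetilde\Theta\Big(\min_{1\le j\le p}d^{\frac{j-1}{2}}\,\varepsilon^{-\frac{j+1}{j}}\Big),
$$
and the optimal number of function values is $d$ times larger. The upper bounds are deterministic. The lower bounds hold for randomized algorithms that make arbitrary linear measurements of the objective.

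In particular, for $d\ge1/\varepsilon$, projected gradient descent is optimal up to logarithms under every finite order of smoothness. The unconstrained rates $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$ therefore do not extend to box constraints. For $d\ge\varepsilon^{-2}$, the $\widetilde\Omega(\varepsilon^{-2})$ bound holds already for quadratic objectives.

## 1 Introduction

Bounds on the variables are the simplest constraints in nonconvex optimization. With a Lipschitz gradient, projected gradient descent finds an $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-2})$ steps [GLZ16], just as gradient descent finds an $\varepsilon$-stationary point without constraints.

On $\mathbb R^d$, extra smoothness accelerates first-order methods in every dimension. Lipschitz Hessians give $\mathcal O(\varepsilon^{-7/4})$ queries [LL23], and Lipschitz third derivatives give $\widetilde{\mathcal O}(\varepsilon^{-5/3})$ [CDHS17]. Both exponents are optimal in high dimension [Zho26, ZSS26, ZWZ+26].

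In fixed dimension, the known results show that the cube is *easier* than the whole space [BM20, HZ23, ZSS26, OPW26]. In the other direction, [Bar26] proves an $\Omega(\varepsilon^{-2})$ barrier under higher-order smoothness for deterministic first-order methods that access the constraints through a proximal oracle. That paper leaves randomized methods open.

**Question 1 (Constraints).** Does acceleration from higher-order smoothness survive on the unit cube, where the feasible set is known and randomization is allowed?

Zhou, Sugiyama, and Suzuki [ZSS26] showed that gradients alone recover the $\varepsilon^{-(p+1)/p}$ rate of $p$th-order regularization [BGM+17] on the cube. Their trapping-or-descent method pays a dimension factor of $d^{p-2+1/p}$, and they ask for the optimal joint dependence on dimension and accuracy. For $p=2$ their factor is $d^{1/2}$, as in [DG25], whereas $d^{1/3}$ suffices without constraints [ABSZ25].

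**Question 2 (Dimension).** What is the optimal joint dependence on $d$ and $\varepsilon$ at each order of smoothness?

We answer both questions on the cube, up to logarithmic factors.

### 1.1 Our Results

Define
$$
R_p(d,\varepsilon):=\min_{1\le j\le p}d^{\frac{j-1}{2}}\varepsilon^{-\frac{j+1}{j}}.
$$

**Theorem 1.1 (Informal; see Theorems 3.1 and 4.1).** *With Lipschitz derivatives through order $p$, finding an $\varepsilon$-KKT point over $[0,1]^d$ takes $\widetilde\Theta(R_p(d,\varepsilon))$ gradient queries, or $\widetilde\Theta(dR_p(d,\varepsilon))$ function values. For quadratic objectives, the same holds with $\min\{d,\varepsilon^{-2}\}$ in place of $R_p(d,\varepsilon)$.*

**Table 1.** First-order query complexity, with logarithms omitted.

| Objectives | Dimension | Earlier upper bound on the cube | Our tight bound |
|---|---|---|---|
| quadratic | $d\ge\varepsilon^{-2}$ | $\varepsilon^{-2}$ [GLZ16] | $\varepsilon^{-2}$ |
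| any $p$ | $d\ge\varepsilon^{-1}$ | $\varepsilon^{-2}$ [GLZ16] | $\varepsilon^{-2}$ |
| $p\ge2$ | $\varepsilon^{-1/3}\le d\le\varepsilon^{-1}$ | $d^{1/2}\varepsilon^{-3/2}$ [DG25, ZSS26] | $d^{1/2}\varepsilon^{-3/2}$ |
| $p\ge2$ | $d\le\varepsilon^{-2/(p(p-1))}$ | $d^{p-2+1/p}\varepsilon^{-(p+1)/p}$ [ZSS26] | $d^{(p-1)/2}\varepsilon^{-(p+1)/p}$ |

For Question 1, the answer is no. When $d\ge1/\varepsilon$, neither smoothness nor randomization improves the exponent of projected gradient descent. For $p=2$, the cube is polynomially *harder* than $\mathbb R^d$ whenever $d=\varepsilon^{-a}$ with fixed $a>0$. Its exponent is $\min\{2,\frac32+\frac a2\}$, against at most $\min\{\frac74,\frac32+\frac a3\}$ without constraints.

For Question 2, the complexity passes through $p$ regimes. Order $j+1$ improves on order $j$ exactly when $d<\varepsilon^{-2/(j(j+1))}$. In every regime, a deterministic gradient-only method is nearly optimal even among randomized value-and-gradient methods.

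**Multi-rate trapping or descent (results in Section 3).** The upper bound combines the trapping-or-descent step of [ZSS26] with a separate refresh period for each derivative. Lazy finite differences appear in [DG25], and Kabgani [Kab26] studies multi-rate updates for an oracle of order $p-2$. This part is short and follows their ideas.

**Randomized lower bounds (results in Section 4).** The lower bound is the main contribution. We hide independent random keys at the leaves of a tree and build an objective whose KKT points all reveal the product of these keys. Noisy tensors check the partial products. They are accurate enough to guide descent, but extracting a partial product from them costs about as much as reading the leaves below it. The nonlinear operations are performed by the faces of the cube, so they contribute nothing to derivatives of order three or higher.

Several ingredients have precedents:

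- Fearnley, Goldberg, Hollender, and Savani [FGHS24] simulate circuits by box-constrained quadratic programs to prove CLS-hardness. A tight query bound requires a simulation with polylogarithmic conditioning.
- We obtain that conditioning from Fenchel–Young penalties, which [GAE20] use to train neural networks.
- Spiked Gaussian models and truncated likelihood ratios yield query lower bounds in [SER18].
- Fixed Gaussian tensors mask polynomial signals in [ZWZ+26].

## 2 Preliminaries

Throughout, $d\ge2$, $0<\varepsilon\le\frac12$, and $\mathcal X:=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the multilinear operator norm, and $\odot$ for the coordinatewise product. Constants may depend on $p$. Tildes hide powers of $\log(d/\varepsilon)$.

**Function class.** The class $\mathcal F_p$ consists of the functions $f\in C^p(\mathbb R^d)$ such that $D^jf$ is $1$-Lipschitz for $1\le j\le p$. Each comes with a given point $x^0\in\mathcal X$ satisfying $f(x^0)-\min_{\mathcal X}f\le1$.

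**KKT points.** Put $x^+:=\operatorname{proj}_{\mathcal X}(x-\nabla f(x))$. A point $x\in\mathcal X$ is an *$\varepsilon$-KKT point* if $|x-x^+|\le\varepsilon$. Let
$$
\operatorname{res}(x):=\operatorname{dist}\big(-\nabla f(x),N_{\mathcal X}(x)\big),
$$
where $N_{\mathcal X}$ is the normal cone. Nonexpansiveness of projection and the inclusion $x-\nabla f(x)-x^+\in N_{\mathcal X}(x^+)$ give
$$
|x-x^+|\le\operatorname{res}(x),\qquad \operatorname{res}(x^+)\le2|x-x^+|.\tag{1}
$$

**Oracle models.** As in [ZSS26], answers are exact, queries may lie anywhere in $\mathbb R^d$, and computation is free. A randomized algorithm has a fixed query budget and must succeed with probability at least $\frac23$ on every input.

A *linear measurement* returns one adaptively chosen linear functional of $f$. A function value is one measurement. A value-and-gradient query or a Hessian-vector product is at most $d+1$ measurements.

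**Standard tools.** We use the Hoeffding, Chernoff, and Bernstein inequalities and the usual norm bound for random sign matrices [Ver18]. We also use two further facts.

- *Markov's polynomial inequality.* A polynomial of degree $\nu$ bounded by $\tau$ on $[0,1]$ has derivative bounded by $2\nu^2\tau$ there.
- *Convex concentration* [BLM13]. If $\varphi$ is a convex $1$-Lipschitz function of independent uniform signs, then $\|\varphi-\mathbb E\varphi\|_{L^q}\le C\sqrt q$ for $q\ge1$.

## 3 Multi-Rate Trapping or Descent

**Theorem 3.1 (Upper bound).** *A deterministic algorithm finds an $\varepsilon$-KKT point of every $f\in\mathcal F_p$ with $\mathcal O(R_p(d,\varepsilon))$ gradient queries, or with $\mathcal O(dR_p(d,\varepsilon))$ function values.*

*Proof.* Since $\mathcal F_p\subseteq\mathcal F_j$ for $j\le p$, we may assume that $j=p$ attains the minimum in $R_p$. If $p\ge2$, comparison with $j=p-1$ gives $d^{(p-1)/2}\le\varepsilon^{-1/p}$. In all cases, $d^{p-1}\le R_p$.

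Set $r:=(\varepsilon/8)^{1/p}d^{-(p-1)/2}$. Maintain a polynomial $P$ of degree at most $p$, initially zero, and write $e:=f-P$. Iteration $t=0,1,\dots$ has three steps.

1. Let $j\le p$ be largest such that $d^{j-1}$ divides $t$. Add to $P$ a polynomial of degree at most $j$ so that $\|D^ie(x^t)\|_{\rm op}\le\delta_0$ for $1\le i\le j$.
2. Let $x^{t+1}$ minimize $P(y)+\frac\varepsilon2|y-x^t|$ over $y\in\mathcal X$ with $|y-x^t|\le r$.
3. If $|x^{t+1}-x^t|<r$, return $x^{t+1}$.

For Step 1, interpolate $e$ at degree $j$ on the grid $x^t+\tau\{a\in\mathbb Z_{\ge0}^d:\sum_ca_c\le j\}$. A local Lipschitz constant of $D^je$ is known, so Taylor's theorem gives any prescribed accuracy $\delta_0$ for small $\tau$. This uses $\mathcal O(d^j)$ values. Alternatively, interpolate $\nabla e$ at degree $j-1$ and symmetrize the coefficient tensors, using $\mathcal O(d^{j-1})$ gradients.

**Correctness.** Let $M_j$ be the supremum of $\|D^je\|_{\rm op}$ over the search balls, with the current model used on each ball. Corrections made since the last multiple of $d^{j-1}$ have degree below $j$, so they change neither $D^je$ nor $D^{j+1}e$. The polygonal path from that iterate to any point of the current ball has length at most $d^{j-1}r$. Hence
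$$
M_p\le\delta_0+d^{p-1}r,\qquad M_j\le\delta_0+d^{j-1}rM_{j+1}\quad(j<p).
$$
For small $\delta_0$, this gives $M_1\le2r^pd^{p(p-1)/2}=\varepsilon/4$.

If Step 3 returns, first-order optimality yields $\operatorname{res}(x^{t+1})\le3\varepsilon/4$. Otherwise, comparison with $y=x^t$ gives $f(x^{t+1})\le f(x^t)-\varepsilon r/4$.

**Complexity.** There are $K\le1+4/(\varepsilon r)=\mathcal O(R_p)$ iterations. The number of gradients is
$$
\sum_{j=1}^p(1+K/d^{j-1})\,\mathcal O(d^{j-1})=\mathcal O(d^{p-1}+K)=\mathcal O(R_p).
$$
Function values cost an additional factor $\mathcal O(d)$. ∎

For a quadratic objective, $d+1$ gradients or $\mathcal O(d^2)$ values determine $\nabla f$ completely. Together with the case $p=1$, this gives the quadratic upper bounds in Theorem 1.1.

## 4 Randomized Lower Bounds on the Cube

**Theorem 4.1 (Lower bound).** *For every $p\ge1$ there is a constant $C_p$ with the following property. Put $\mathcal L:=(C_p\log(d/\varepsilon))^{C_p}$, and suppose that $\min\{d,1/\varepsilon\}\ge\mathcal L$. A randomized algorithm that finds $\varepsilon$-KKT points needs*

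1. *at least $dR_p(d,\varepsilon)/\mathcal L$ linear measurements on $\mathcal F_p\cap C^\infty$;*
2. *at least $d\min\{d,\varepsilon^{-2}\}/\mathcal L$ linear measurements on the quadratic members of $\mathcal F_1$.*

Dividing by $d+1$ gives the first-order bounds. These persist in all larger dimensions, because an objective may ignore coordinates.

### 4.1 The Key Tree and the Hard Distribution

#### 4.1.1 Scales and Keys

Let $n$ be a sufficiently large power of two. Let $b=n^g$ and $N=n^L$ for integers $g,L\ge1$. We assume
$$
n\ge20\log(d/\varepsilon),\qquad d\ge n^{102}b,\qquad N\le\varepsilon^{-2},\tag{2}
$$
so that $L\le n$. Eventually $n$ will be logarithmic, $b$ will be close to $d$, and $N$ will be close to $R_p$. Set
$$
m:=n^6b,\quad M:=n^{100}b,\quad \lambda:=n^{30}\sqrt b,\quad \lambda_0:=n^{26},\quad \omega:=n^{-8},\quad \delta:=n^{-25}.
$$
On $[-1,1]^m$ we use the distance $\mathsf d(y,s):=\|y-s\|_1/(2m)$.

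A *node of level $k$* is a word $v=(i_L,\dots,i_{k+1})$ over $[n]$. The root has level $L$, and the $N$ leaves have level $0$. The children of an internal node $v$ are $v1,\dots,vn$.

Each leaf $\ell$ receives an independent vector $\gamma_\ell\sim\mathcal N(0,I_m)$ and the *key* $s_\ell:=\operatorname{sign}\gamma_\ell$. For an internal node, define
$$
s_{v,0}:=\mathbf 1,\qquad s_{v,i}:=s_{v,i-1}\odot s_{vi},\qquad s_v:=s_{v,n}.
$$
Thus $s_{\rm root}$ is the product of all leaf keys.

#### 4.1.2 Noisy Tables

Level $k$ belongs to *block* $\beta(k):=\lceil k/g\rceil$. The *tag* of a level-$k$ node consists of its letters $i_l$ with $\beta(l)=\beta(k)$. Its remaining letters form its *address*. At most $b$ nodes of one level share an address.

Let $e_v$ be the tensor product, over the blocks $j>\beta(k)$, of the standard basis vectors indexed by the letters of $v$ in block $j$. Each factor has dimension at most $b$.

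The following random data are *public*: they are given to the algorithm.

- For $j\in[n+1]$, $c\in[M]$, and $l\in[n]$, draw an independent index $I_{j,c,l}$. It equals $0$ with probability $\frac12$ and is otherwise uniform on $[m]$. With the convention $y[0]:=1$, define
$$
\phi_j(y):=M^{-1/2}\Big(\prod_{l=1}^ny[I_{j,c,l}]\Big)_{c\in[M]}.
$$
- For each level $k\ge1$, draw a matrix $\Theta_k$ of independent uniform signs, with $M$ rows and one column for each tag. Write $\theta_v$ for the column belonging to the tag of $v$.

For a node $v$ of level $k\ge1$, put
$$
\psi_v(y):=(\theta_v\odot\phi_1(y))\otimes\phi_2(y)\otimes\cdots\otimes\phi_{\beta(k)+1}(y)\otimes e_v.
$$
The hidden vector $Y$ consists of the tables
$$
Y_0:=\lambda_0\sum_\ell\gamma_\ell\otimes e_\ell+Z_0,\qquad
Y_{k,i}:=\lambda\sum_{v\text{ of level }k}\psi_v(s_{v,i})+Z_{k,i},
$$
where $k\in[L]$, $i\in[n]$, and all entries of $Z$ are independent standard Gaussians. We read the tables through
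$$
\Lambda_\ell(y):=\frac{\langle Y_0,y\otimes e_\ell\rangle}{\lambda_0m},\qquad
\Lambda_{v,i}(y):=\frac{\langle Y_{k,i},\psi_v(y)\rangle}{\lambda},\qquad \Lambda_{v,0}:=1.
$$

#### 4.1.3 The Potential

A *state* $u=(u^0,\dots,u^L)$ lies in a box $U$. Level $0$ has one *register* $y^0\in[-1,1]^m$. Each level $k\ge1$ has registers $y_1^k,\dots,y_n^k\in[-1,1]^m$ and *selectors* $t_1^k,\dots,t_n^k\in[0,1]$. With $y_0^k:=\mathbf1$ and $t_0^k:=1$, define
$$
\pi_i^k:=t_{i-1}^k\prod_{i\le j<n}(1-t_j^k),\qquad \hat y^k:=t_n^ky_n^k,\qquad \hat y^0:=y^0.
$$
The vector $\pi^k$ is a probability distribution on $[n]$ that selects a child. The vector $\hat y^k$ is the output of level $k$.

Put $H_0:=2$, $\alpha_k:=(1+\frac1n)H_{k-1}$, and $H_k:=H_{k-1}+(n+3)\alpha_k$. Since $H_k/H_{k-1}=n+5+3/n$ and $L\le n$,
$$
n^{k-1}\le\alpha_k\le Cn^{k-1},\qquad \alpha_{k+1}\le2n\alpha_k.
$$
Set $F_\ell:=-\Lambda_\ell(y^0)$ at the leaves. At a node of level $k\ge1$, set
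$$
\begin{aligned}
\mathcal E_{v,i}&:=F_{vi}-\alpha_k\Big[i\,\Lambda_{v,i-1}(y_{i-1}^k)+\frac\omega m\langle y_i^k,\,y_{i-1}^k\odot\hat y^{k-1}\rangle\Big],\\
F_v&:=\sum_{i=1}^n\pi_i^k\mathcal E_{v,i}-\frac{\alpha_k}n\sum_{i=1}^n\Big[(1+t_i^k)\Lambda_{v,i}(y_i^k)-\frac{t_i^k}2\Big].
\end{aligned}\tag{3}
$$
The potential is $F:=F_{\rm root}$.

For a level-$k$ node, write $\pi(v):=\prod_{l>k}\pi^l_{i_l}$. Let $\bar\Lambda^0$ and $\bar\Lambda_i^k$ be the $\pi$-averages of $\Lambda_\ell$ and $\Lambda_{v,i}$ over their level. Unrolling (3) gives
$$
F=-\bar\Lambda^0(y^0)+\sum_{k=1}^L\alpha_k\Big[\frac1{2n}\sum_it_i^k-\pi_1^k-\sum_ic_i^k\bar\Lambda_i^k(y_i^k)-\frac\omega m\Big\langle\sum_i\pi_i^ky_i^k\odot y_{i-1}^k,\ \hat y^{k-1}\Big\rangle\Big],\tag{4}
$$
where $c_i^k:=(i+1)\pi_{i+1}^k+(1+t_i^k)/n\in[\frac1n,n+1]$ and $\pi^k_{n+1}:=0$.

We call $u\in U$ *balanced* if
$$
DF(u)[u'-u]\ge-\delta n^{k-1}
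$$
for every $k$ and every $u'\in U$ that differs from $u$ only at level $k$.

### 4.2 Key Properties and Proof of the Lower Bound

The theorem follows from four lemmas, which are proved in Appendix A.

**Why the tables recognize the keys (Section A.1).** A register has only $m$ degrees of freedom, so the noise is uniformly small on the tensors $\psi_v(y)$. Call the public data *admissible* if the following hold.

- **(P1)** For uniform $s\in\{\pm1\}^m$, any $m/n$ of the signs $\sqrt M\phi_j(s)[c]$ are independent and uniform.
- **(P2)** Each index in $[m]$ occurs at most $M/m$ times in each list $(I_{j,c,l})_{c\in[M]}$, and $\|\Theta_k\|_{\rm op}\le C\sqrt M$ for all $k$.

Call an instance *regular* if its public data are admissible and the following hold for all nodes, all $i\in[n]$, and all $y\in[-1,1]^m$.

- **(R1)** At level $k\ge1$, $\big|\Lambda_{v,i}(y)-(1-\mathsf d(y,s_{v,i}))^{\nu_k}\big|\le\delta$, where $\nu_k:=n(\beta(k)+1)\le2n^2$.
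- **(R2)** $|\Lambda_\ell(y)-\langle\gamma_\ell,y\rangle/m|\le\delta$ and $\|\gamma_\ell\|_1\le0.9m$. At most $n^{-4}m$ entries of $\gamma_\ell$ have modulus below $n^{-4}$.
- **(R3)** The tensors $Y_0/(\lambda_0\sqrt m)$ and $Y_{k,i}/\lambda$ have operator norm at most $n^{103}$.

**Lemma 4.2 (Regularity).** *The instance is regular with probability at least $0.9$.*

**Why the root key stays hidden (Section A.2).** The root key depends on every leaf. With too few measurements, there is a leaf for which both its own data and the data of its ancestors are barely observed.

**Lemma 4.3 (Hardness of the root key).** *Fix admissible public data. An algorithm making at most $n^{-101}Nb$ linear measurements of $Y$ returns $\hat s\in[-1,1]^m$ with $\mathsf d(\hat s,s_{\rm root})\le\frac14$ with probability at most $2/n$.*

**Why stationarity requires the root key (Section A.3).** The selectors choose the child that follows the last correct register. That child produces its key, and the inner product in (3) then corrects the next register. This can stop only when the last register is correct.

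**Lemma 4.4 (Certification).** *On a regular instance, every balanced state satisfies $\mathsf d(y_n^L,s_{\rm root})\le n^{-3}$.*

**Why the potential fits in the class (Section A.4).** We place the variables of each level at a length scale proportional to their share of the objective, up to a fixed cap. Quadratic penalties and the faces of the cube enforce all known nonlinear relations. Only the multilinear forms that read the tables, with their cutoffs, have nonzero higher derivatives.

**Lemma 4.5 (Realization on the cube).** *There are constants $C_*\ge102$ and $C_*'\ge1$ with the following property. Put $\vartheta:=n^{-C_*'}$, and assume*
$$
d\ge n^{C_*}b,\qquad\varepsilon\le\vartheta,\qquad N\le\vartheta^2R_p(b,\varepsilon).
$$
*Admissible public data determine a point $x^0\in\mathcal X$, a decoder $\hat s:\mathcal X\to[-1,1]^m$, and an affine map $Y\mapsto f_Y\in C^\infty(\mathbb R^d)$. On every regular instance:*

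1. *$f_Y\in\mathcal F_p$;*
2. *for every $\varepsilon$-KKT point $x$ of $f_Y$, some balanced state has $\mathsf d(\hat s(x),y_n^L)\le\frac18$.*

*If $p=1$ and $N\le b$, then $f_Y$ can be taken quadratic.*

*Proof of Theorem 4.1.* Let $n$ be the least power of two above both $20\log(d/\varepsilon)$ and a sufficiently large constant. Choose $b$, and then $N$, to be the largest powers of $n$ allowed by Lemma 4.5. For large $C_p$, the hypothesis on $\min\{d,1/\varepsilon\}$ ensures that $b,N\ge n$, that $\varepsilon\le\vartheta$, and that (2) holds. Moreover,
$$
Nb\ge n^{-\mathcal O(1)}dR_p(d,\varepsilon).
$$

Run an algorithm with budget $n^{-101}Nb$ on $f_Y$. Since $f_Y$ is affine in $Y$, each measurement of $f_Y$ can be simulated by one measurement of $Y$. If the instance is regular and the algorithm succeeds, Lemmas 4.4 and 4.5 show that its decoded output is within $\frac14$ of $s_{\rm root}$.

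By Lemmas 4.2 and 4.3, the average success probability on regular instances is therefore at most $2/(0.9n)<\frac23$. So the algorithm violates its guarantee on some fixed member of $\mathcal F_p$.

For quadratic objectives, take $p=1$ and also require $N\le b$. Then $N\ge n^{-\mathcal O(1)}\min\{d,\varepsilon^{-2}\}$, and the same argument applies. ∎

## 5 Conclusions and Future Works

Above polylogarithmic dimension, the function-value and first-order complexities of KKT points on the cube are now determined up to logarithms for every $p$. Box constraints remove the dimension-free benefit of higher-order smoothness, even for quadratic objectives. We have not optimized the logarithmic factors, and their exponents are large. Two questions lie outside our argument.

**Higher-order oracles.** Counting linear measurements charges a Hessian query $\Theta(d^2)$ measurements. Tight bounds for Hessian oracles on the cube would have to use the structure of those queries.

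**Other feasible sets.** Our construction uses about $d$ faces that meet at one point. It would be useful to know which convex sets preserve the unconstrained rates.

## A Proofs in Section 4

### A.1 Proof of Lemma 4.2: Regularity

Each failure probability below tends to zero as $n$ grows.

**Public data.** Property (P1) fails only if the product of some $w$ features, with $1\le w\le m/n$, is identically one on $\{\pm1\}^m$. For a fixed set of $w$ features, this has probability
$$
\mathbb E_s(1-\mathsf d(s,\mathbf1))^{nw}\le(3/4)^{nw}+e^{-m/8}.
$$
There are at most $((n+1)M)^w\le e^{nw/10}$ such sets. Summing over $w$ proves (P1) with high probability. Property (P2) follows from Chernoff's inequality and the norm bound for sign matrices.

Assume (P1), and let $s$ be uniform and $|x|\le1$. The moments of $\langle x,\phi_j(s)\rangle$ through order $2b$ agree with those for independent signs, and its modulus is at most one. Its $L^q$ norm is therefore at most $C\sqrt{q/b}$ for every $q$. That is,
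$$
\langle x,\phi_j(s)\rangle\ \text{ has sub-Gaussian norm at most }C/\sqrt b.\tag{5}
$$
For fixed $k$ and $i$, the keys $s_{v,i}$ are independent and uniform, since they involve disjoint sets of leaves.

**Property (R1).** The error is a polynomial of degree at most $\nu_k$ in $y$. By Markov's polynomial inequality, its supremum is at most twice its maximum on the grid of spacing $1/(m\nu_k^2)$. The number of triples consisting of a grid point, a node, and an index $i$ is at most $e^{nm}$.

Fix such a triple and put $\tau:=2nm$. The error has three parts, each bounded below except with probability $\mathcal O(ne^{-\tau})$.

1. *The node's own term* is $\prod_j\langle\phi_j(y),\phi_j(s_{v,i})\rangle$. Over the random indices, each factor has mean $(1-\mathsf d(y,s_{v,i}))^n$. Hoeffding's inequality bounds the error of the product by $Cn\sqrt{\tau/M}=\mathcal O(n^{-45})$.

2. *Other nodes $v'$ with the same address* contribute at most $\sum_{v'}|\xi_{v'}\zeta_{v'}|$, where
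$$
\xi_{v'}:=\langle\theta_v\odot\phi_1(y),\theta_{v'}\odot\phi_1(s_{v',i})\rangle,\qquad \zeta_{v'}:=\langle\phi_2(y),\phi_2(s_{v',i})\rangle.
$$
Given the features, the keys, and $\theta_v$, the $\xi_{v'}$ are independent with sub-Gaussian norm at most $C/\sqrt M$. Given features satisfying (P1), the $\zeta_{v'}$ are independent and obey (5). There are at most $b\le\tau$ terms, so $\sum\xi_{v'}^2\le C\tau/M$ and $\sum\zeta_{v'}^2\le C\tau/b$. Cauchy–Schwarz gives $\mathcal O(n^{-43})$.

3. *The Gaussian noise* contributes at most $\sqrt{2\tau}/\lambda=2n^{-26.5}$.

A union bound proves (R1).

**Property (R2).** The reading error is at most the $\ell_1$ norm of the leaf's noise vector divided by $\lambda_0m$. A standard Gaussian has mean modulus below $0.8$, and it lies in $[-n^{-4},n^{-4}]$ with probability below $0.8n^{-4}$. Gaussian concentration, Chernoff's inequality, and a union bound over the leaves prove (R2).

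**Property (R3).** Each table has at most $n+1$ arguments, each of dimension at most $M$. Its norm is at most twice its maximum over a product of $1/(2n+2)$-nets, which has at most $e^{n^2M}$ points.

Fix a net point and put $\tau:=2n^2M$. The planted part of $Y_{k,i}/\lambda$ evaluates to $\sum_va_vX_v$. Here $a_v$ is the product of the address coordinates, so $|a_v|\le1$ and $\sum a_v^2\le b$.

Given admissible public data, the variables $X_v$ are independent, and they are centered by (P1). Each is bounded in modulus by a product of two variables of the form (5), so it has sub-exponential norm at most $C/b$. Except with probability $2e^{-\tau}$, Bernstein's inequality bounds the sum by
$$
C(\sqrt{b\tau}+\tau)/b=\mathcal O(n^{102}).
$$
Gaussian tails bound the noise by $C\sqrt\tau/\lambda$ and the normalized leaf table by $C\sqrt{\tau/m}$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 4.3: Hardness of the Root Key

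**Fact A.1 (Projections of a random product).** *Let $\xi_1,\dots,\xi_J$ be independent and uniform on $\{\pm M^{-1/2}\}^M$. If $B$ is linear with $\|B\|_{\rm op}\le1$, then*
$$
\big\|\,|B(\xi_1\otimes\cdots\otimes\xi_J)|\,\big\|_{L^q}\le M^{-J/2}\|B\|_F+CJ\sqrt{q/M}.
$$

*Proof.* Condition on $z:=\xi_2\otimes\cdots\otimes\xi_J$. Convex concentration bounds the conditional $L^q$ norm by $|B'z|+C\sqrt{q/M}$, where $B'z:=M^{-1/2}(B(e_c\otimes z))_{c\in[M]}$. We have $\|B'\|_{\rm op}\le1$ and $\|B'\|_F=M^{-1/2}\|B\|_F$. Induction on $J$ finishes the proof. ∎

We may assume that the algorithm is deterministic and, by Gram–Schmidt, that its measurement vectors are orthonormal. Let $P$ be the orthogonal projection onto their span.

**Step 1: Choose a lightly measured leaf.** For a leaf $\ell$, let $\Pi_\ell$ project onto its $m$ coordinates in $Y_0$. Let $\Pi_{k,i,\ell}$ project onto the coordinates of $Y_{k,i}$ that carry the address of its level-$k$ ancestor. Define
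$$
\operatorname{load}_\ell(P):=\frac{\operatorname{tr}(P\Pi_\ell)}m+\sum_{k,i}\frac{\operatorname{tr}(P\Pi_{k,i,\ell})}{M^{\beta(k)+1}}.
$$
An address at level $k$ belongs to the ancestors of at most $b^{\beta(k)}$ leaves. The average load over leaves is therefore at most $\operatorname{tr}(P)/(Nb)\le n^{-101}$.

Fix a leaf $\ell$ whose expected load is at most $n^{-101}$. Modify the algorithm to stop and return zero just before this load would exceed $n^{-100}=b/M$. This changes its success probability by at most $1/n$.

Condition on all $\gamma_{\ell'}$ with $\ell'\ne\ell$. Write $\gamma:=\gamma_\ell$ and $s:=\operatorname{sign}\gamma$. Then
$$
Y=Y^\circ+\lambda_0\iota\gamma+\mu(s)+Z,
$$
where $Y^\circ$ is fixed and $\iota$ embeds the coordinates of the leaf. The vector $\mu(s)$ is a sum of at most $n^2$ terms $\lambda\psi_v(s\odot s')$, where $v$ is an ancestor of $\ell$ and each $s'$ is a fixed sign vector.

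Let $\mathcal B$ be the event that $|P\mu(s)|^2>b$ or that the algorithm succeeds. Fix a transcript, and let $s$ be uniform and independent of it. By (P1), the moments of order $2b$ of each $|P\psi_v(s\odot s')|$ equal those for independent features. Fact A.1 and the load bound give
$$
\big\|\,|P\mu(s)|\,\big\|_{L^{2b}}\le Cn^3\lambda\sqrt{b/M}=Cn^{-17}\sqrt b.
$$
A fixed output succeeds with probability at most $e^{-m/8}$. Hence, for every fixed transcript,
$$
\Pr_\gamma(\mathcal B)\le2e^{-10b}.\tag{6}
$$

**Step 2: Account for the leaf signal.** Let $\mathbb P$ be the true joint law of $\gamma$ and the transcript. Let $\mathbb Q$ be the law with $\mu(s)$ deleted from $Y$. Let $\mathbb Q_0$ be the law with $\lambda_0\iota\gamma$ deleted as well.

Given $\gamma$, successive answers have independent standard Gaussian noise, because the measurement vectors are orthonormal. The likelihood ratio of $\mathbb Q$ to $\mathbb Q_0$ is thus
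$$
\mathcal R(\gamma)=\exp\big(\langle h,\gamma\rangle-\tfrac12\gamma^\top A\gamma\big),\qquad h:=\lambda_0\iota^\top P(Y-Y^\circ),\quad A:=\lambda_0^2\iota^\top P\iota.
$$
The load bound gives $\operatorname{tr}A\le\lambda_0^2mn^{-100}\le b$. For a fixed transcript, Gaussian integration gives
$$
\big(\mathbb E_\gamma\mathcal R(\gamma)^2\big)^{1/2}=\det(I+2A)^{1/4}\,\mathbb E_\gamma\mathcal R(\sqrt2\gamma)\le e^{b/2}\,\mathbb E_\gamma\mathcal R(\sqrt2\gamma).
$$
Under $\mathbb Q_0$, the transcript is independent of $\gamma$, and $\mathcal R(\sqrt2\gamma)$ is itself a likelihood ratio with mean one. Cauchy–Schwarz in $\gamma$ and (6) yield
$$
\mathbb Q(\mathcal B)\le\sqrt2\,e^{-5b}e^{b/2}\le e^{-4b}.
$$

**Step 3: Account for the ancestors.** Given $\gamma$, stop the run just before a measurement would make $|P\mu(s)|^2$ exceed $b$. The event $\mathcal B$ is determined by $\gamma$ and this stopped transcript.

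On the stopped transcript, the likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $\exp(\sum a_t\xi_t-\frac12\sum a_t^2)$. Under $\mathbb Q$, the $\xi_t$ are standard Gaussian innovations. The $a_t$ are predictable, with $\sum a_t^2\le b$. The second moment of the ratio is therefore at most $e^b$, so
$$
\mathbb P(\mathcal B)\le e^{b/2}\,\mathbb Q(\mathcal B)^{1/2}\le e^{-b}.
$$
The original algorithm succeeds with probability at most $1/n+e^{-b}\le2/n$. ∎

### A.3 Proof of Lemma 4.4: Certification

Property (R2) gives $|F_\ell|\le1$. By (R1) and (3),
$$
F_v-\sum_i\pi_i^kF_{vi}\in\alpha_k[-n-2,\,1].
$$
Hence all $F_v$ of level $k$ take values in one interval of length $H_k$.

Let $u$ be balanced. Starting at the root, Steps 1 and 2 choose letters $i_L,\dots,i_1$ with
$$
\pi_{i_k}^k\ge1-4n^2\delta.\tag{7}
$$
Suppose that the letters above level $k\ge1$ have been chosen. They define a node $v$ with $\pi(v)\ge1-4n^3\delta$. We omit the superscript $k$.

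**Step 1: Each reading is close to zero or one.** Put $\mathsf d_i:=\mathsf d(y_i,s_{v,i})$ and $\kappa_i:=(1-\mathsf d_i)^{\nu_k}$. By (R1), $\bar\Lambda_i$ is uniformly within $n^4\delta$ of $(1-\mathsf d(\cdot,s_{v,i}))^{\nu_k}$. Markov's polynomial inequality on the segment from $y_i$ to $s_{v,i}$ gives
$$
D\bar\Lambda_i(y_i)[s_{v,i}-y_i]\ge\nu_k\mathsf d_i(1-\mathsf d_i)^{\nu_k-1}-8n^{-17}\ge\kappa_i(1-\kappa_i)-8n^{-17}.
$$
Apply the balance condition in this direction and use (4). We obtain
$$
\frac{\kappa_i(1-\kappa_i)}n+\frac{\omega\pi_i}m\langle s_{v,i}-y_i,\ y_{i-1}\odot\hat y^{k-1}\rangle\le2\omega\pi_i^++n^{-15}.\tag{8}
$$
Here $\pi_i^+:=\pi_{i+1}$ for $i<n$, and $\pi_n^+:=2nt_n$ accounts for the coupling to level $k+1$.

It follows that $\kappa_i(1-\kappa_i)\le5n^{-6}$. So there is $\chi_i\in\{0,1\}$ with
$$
|\kappa_i-\chi_i|\le10n^{-6},\qquad|\bar\Lambda_i(y_i)-\chi_i|\le11n^{-6}.
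$$
Set $\chi_0:=1$. Since $\mathsf d_i\le1-\kappa_i\le\nu_k\mathsf d_i$,
$$
\chi_i=1\ \Rightarrow\ \mathsf d_i\le10n^{-6},\qquad \chi_i=0\ \Rightarrow\ \mathsf d_i\ge\frac1{4n^2}.\tag{9}
$$

**Step 2: The selectors follow the readings.** We prove by induction on $i$ that
$$
|t_i-\chi_i|\le4n\delta.\tag{10}
$$
Let $\mathcal E_j$ be the $\pi$-average of $\mathcal E_{v',j}$ over the nodes $v'$ of level $k$. Then
$$
\mathcal E_j=a_j-\alpha_kj\chi_{j-1}+\mathcal O(n^{-5}\alpha_k),
$$
where the numbers $a_j$ lie in an interval of length $H_{k-1}=\alpha_k-\alpha_k/(n+1)$.

Define $\bar{\mathcal E}_1:=\mathcal E_1$ and $\bar{\mathcal E}_{i+1}:=t_i\mathcal E_{i+1}+(1-t_i)\bar{\mathcal E}_i$, so that $\bar{\mathcal E}_n=\sum_j\pi_j\mathcal E_j$. For $i<n$,
$$
\partial_{t_i}F=(\mathcal E_{i+1}-\bar{\mathcal E}_i)\prod_{i<j<n}(1-t_j)-\frac{\alpha_k}n\Big(\bar\Lambda_i(y_i)-\frac12\Big).\tag{11}
$$
Let $j(i):=\max\{j\le i:\chi_{j-1}=1\}$. By the induction hypothesis, $\bar{\mathcal E}_i$ gives weight at least $1-4n^2\delta$ to $\mathcal E_{j(i)}$. Consequently,
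$$
\mathcal E_{i+1}-\bar{\mathcal E}_i=a_{i+1}-a_{j(i)}+\alpha_k\big(j(i)-(i+1)\chi_i\big)+\mathcal O(n^{-5}\alpha_k).
$$
This is negative when $\chi_i=1$ and positive when $\chi_i=0$. The second term of (11) has the same sign and has modulus at least $\alpha_k/(3n)$.

For $i=n$, the first term of (11) is replaced by the coupling to level $k+1$, which has modulus at most $2n\omega\alpha_k$. In all cases, moving $t_i$ toward $\chi_i$ decreases $F$ at rate at least $\alpha_k/(4n)$. The balance condition proves (10).

The choice $i_k:=j(n)$ now satisfies (7).

**Step 3: The selected nodes produce their keys.** Let $v_k$ be the selected node of level $k$. We prove $\mathsf d(\hat y^k,s_{v_k})\le n^{-3}$ by induction on $k$.

At the leaf $\ell=v_0$, move $y^0$ toward $s_\ell$. The balance condition and (R2) give
$$
\frac1m\sum_c|\gamma_\ell[c]|\,\big|s_\ell[c]-y^0[c]\big|\le2\omega\alpha_1+3n^4\delta\le6\omega.
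$$
Separating the entries with $|\gamma_\ell[c]|<n^{-4}$ yields $\mathsf d(y^0,s_\ell)\le4n^{-4}$.

Now let $k\ge1$, $v:=v_k$, and $i:=i_k$. Since $\chi_{i-1}=1$, the vector $z:=y_{i-1}\odot\hat y^{k-1}$ satisfies $\mathsf d(z,s_{v,i})\le2n^{-3}$. Suppose that $\chi_i=0$. Then (9) gives
$$
\frac1m\langle s_{v,i}-y_i,z\rangle\ge2\mathsf d_i-4\mathsf d(z,s_{v,i})\ge\frac1{3n^2}.
$$
By (7) and (10), $\pi_i^+\le8n^2\delta$. The left side of (8) is then at least $n^{-10}/4$, while the right side is at most $2n^{-15}$. This is a contradiction.

Thus $\chi_i=1$, and the maximality of $i=j(n)$ forces $i=n$. Equations (9) and (10) place both $y_n^k$ and $\hat y^k$ within $n^{-3}$ of $s_v$. Taking $k=L$ proves the lemma. ∎

### A.4 Proof of Lemma 4.5: Realization on the Cube

We choose four inverse powers of $n$ in the order $\eta,\mu,\rho,\vartheta$, each sufficiently small in terms of its predecessors. Exponents hidden in $n^{\mathcal O(1)}$ never depend on $\rho$ or $\vartheta$. In estimates that multiply $\eta$, they do not depend on $\eta$ either.

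#### A.4.1 Multilinear Form of the Potential

Equation (4) expresses $F$ as a sum of $\mathcal O(n^2)$ terms
$$
n^{k_0}\,T[\varphi_0(u),\dots,\varphi_J(u)],\qquad J\le n.\tag{12}
$$
Each $T$ is affine in $Y$, and it has norm $n^{\mathcal O(1)}$ on regular instances by (R3). Each *argument* $\varphi_j$ is a known polynomial map of norm at most one on $U$. It is assigned a level $k_j$ and depends only on levels at least $k_j$.

To list the arguments, put $\pi^{(j)}:=\bigotimes_{\beta(l)=j}\pi^l$ and assign it level $(j-1)g+1$. Let $\bar\theta^k$ be the $\pi$-average of the columns of $\Theta_k$.

- The leaf term has arguments $y^0/\sqrt m$ and $\pi^{(1)},\dots,\pi^{(\beta(L))}$.
- The term containing $\bar\Lambda_i^k$ has the level-$k$ arguments
$$
\frac{c_i^k}{2n}\,\bar\theta^k\odot\phi_1(y_i^k),\quad\phi_2(y_i^k),\ \dots,\ \phi_{\beta(k)+1}(y_i^k),
$$
followed by the $\pi^{(j)}$ with $j>\beta(k)$.
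- The inner product has arguments $\hat y^{k-1}/\sqrt m$ and $\sum_i\pi_i^ky_i^k\odot y_{i-1}^k/\sqrt m$, of levels $k-1$ and $k$.
- The remaining term has the single level-$k$ argument $\frac1{2n}\sum_it_i^k-\pi_1^k$.

In every term,
$$
k_0\le k_1\le\dots\le k_J,\qquad k_j\ge(j-1)g.\tag{13}
$$
If $N\le b$, every term has at most two arguments.

#### A.4.2 Computing the Arguments Stably

We introduce gate variables $w$ and use the scaled norm
$$
\|(t,y,w)\|^2:=|t|^2+(|y|^2+|w|^2)/b.
$$
Every vector indexed by gates is scaled in the same way as $w$.

**Fact A.2 (Stable circuits).** *For each level $k$, there are gate variables $w=w^k$, numbering $n^{\mathcal O(1)}b$, and an affine map $a(u,w)=A_0u+Aw+a_0$ with $A$ strictly lower triangular. Let $w^*(u)$ solve $w=a(u,w)\odot a(u,w)$. Then:*

1. *the entries of $a(u,w^*(u))$ are polynomials of degree $n^{\mathcal O(1)}$ with values in $[-1,1]$ on $U$;*
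2. *each level-$k$ argument is $\varphi(u)=\tilde\varphi(u,w^*(u))$ for an affine map $\tilde\varphi$;*
3. *the maps $a$ and $\tilde\varphi$ read only levels at least $k$ and are $n^{\mathcal O(1)}$-Lipschitz;*
4. *$\|(I-\mathsf DA)^{-1}\|_{\rm op}\le n^{\mathcal O(1)}$ for every diagonal $\mathsf D$ with entries in $[-4,4]$.*

*Proof.* Represent each scalar by $b$ copies. Compute coordinatewise products by balanced trees, using
$$
xx'=\Big(\frac{x+x'}2\Big)^2-\Big(\frac{x-x'}2\Big)^2
$$
and padding with ones when necessary. Three stages of products suffice.

The first stage computes the $\pi_i^l$, the features $\sqrt M\phi_j(y_i^k)$, and $\hat y^k$. By (P2), the linear maps that select the factors have norm $n^{\mathcal O(1)}$.

The second stage computes the vectors $\pi_i^ky_i^k\odot y_{i-1}^k$. It also computes $\bigotimes_l(H\pi^l)$ for the required block and tag, where $H$ is an $n\times n$ Hadamard matrix. The entries lie in $[-1,1]$, and we repeat them to obtain $b$ coordinates. A linear map of Euclidean norm $b^{-1/2}$ then recovers $\bigotimes_l\pi^l$. By (P2), a linear map of norm $\mathcal O(\sqrt{M/b})$ recovers $\bar\theta^k\in[-1,1]^M$.

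The third stage multiplies $c_i^k/(2n)$, $\bar\theta^k$, and $\sqrt M\phi_1(y_i^k)$. This proves the first three assertions.

The matrix $A$ has three diagonal blocks. Each has norm at most one and is nilpotent of order $\mathcal O(\log n)$. The corresponding blocks of $I-\mathsf DA$ thus have inverses of norm $4^{\mathcal O(\log n)}$. The off-diagonal blocks have norm $n^{\mathcal O(1)}$, so block substitution proves the last assertion. ∎

#### A.4.3 Enforcing the Circuits by Quadratic Splines

Let $S$ be the piecewise linear interpolant of $\min\{a^2,4\}$ on $\eta\mathbb Z$. The function $\sigma(a):=a+S(a)/8$ has slopes in $[\frac12,\frac32]$. Let $\Sigma(a):=\int_0^a\sigma$, and let $\Sigma^*$ be its convex conjugate. Both are $C^1$ quadratic splines with $\mathcal O(1/\eta)$ knots.

Define the Fenchel–Young penalty
$$
\Psi(a,w):=\Sigma(a)+\Sigma^*(a+w/8)-a(a+w/8).
$$
It vanishes exactly when $w=S(a)$. Strong convexity of $\Sigma^*$ gives $\Psi(a,w)\ge(w-S(a))^2/192$.

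We now allow $u$ to leave $U$, and write $\bar u$ for its projection onto $U$. Set
$$
\mathcal P_k:=\frac1b\sum_c\Psi\big(a(u,w^k)[c],\,w^k[c]\big)+\frac12\|u^k-\bar u^k\|^2.
$$
At a given point, define the residuals
$$
\xi^k:=\sigma^{-1}(a+w^k/8)-a,\qquad r_k:=\|\xi^k\|+\|u^k-\bar u^k\|.
$$
Let $\mathsf D$ be the diagonal matrix of secant slopes of $S$ between $a$ and $a+\xi^k$. Use a one-sided slope where these points coincide. Then
$$
w^k-S(a)=(8I+\mathsf D)\xi^k,\tag{14}
$$
and differentiation gives
$$
D\mathcal P_k[\dot u,\dot w]=\frac1{8b}\big\langle\xi^k,\ (I-\mathsf DA)\dot w^k-\mathsf DA_0\dot u\big\rangle+(u^k-\bar u^k,\dot u^k).\tag{15}
$$
The last pairing is the inner product of the scaled norm.

**Fact A.3 (Values and tangents).**

1. *If $r_l\le\eta$ for all $l\ge k$, then every level-$k$ argument satisfies $|\tilde\varphi(u,w)-\varphi(\bar u)|\le n^{\mathcal O(1)}\eta$.*
2. *Suppose that all $r_l\le\eta$, and let $u'\in U$ differ from $\bar u$ only at level $k$. Put $\dot u:=u'-\bar u$. There is a direction $\zeta=(\dot u,\dot w)$, supported on levels at most $k$, with $\|\zeta\|\le n^{\mathcal O(1)}$ and $D\mathcal P_l[\zeta]\le0$ for all $l$. For every argument,*
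$$
|D\tilde\varphi[\zeta]-D\varphi(\bar u)[\dot u]|\le n^{\mathcal O(1)}\eta.
$$

*Proof.* Write $w^*:=w^*(\bar u)$ and $a^*:=a(\bar u,w^*)$. For a diagonal matrix $\mathsf D'$ of secant slopes,
$$
(I-\mathsf D'A)(w-w^*)=(w-S(a))+\mathsf D'A_0(u-\bar u)+(S(a^*)-a^*\odot a^*).
$$
Equation (14) and Fact A.2 give $\|w-w^*\|+\|a-a^*\|\le n^{\mathcal O(1)}\eta$. This proves the first assertion.

For the second, set $\dot w:=(I-\mathsf DA)^{-1}\mathsf DA_0\dot u$ in each circuit. The first term of (15) vanishes. The second is nonpositive by the defining property of projection.

Let $\dot w^*$ and $\dot a^*$ be the exact derivatives along $\dot u$, and put $\mathsf D^*:=\operatorname{diag}(2a^*)$. Then
$$
(I-\mathsf DA)(\dot w-\dot w^*)=(\mathsf D-\mathsf D^*)\dot a^*.
$$
Markov's polynomial inequality bounds each entry of $\dot a^*$ by $n^{\mathcal O(1)}$. For $|a^*|\le1$, we also have $|S'(t)-2a^*|\le\eta+2|t-a^*|$ for every one-sided slope. Hence the diagonal of $\mathsf D-\mathsf D^*$ has scaled norm at most $n^{\mathcal O(1)}\eta$. Fact A.2 completes the proof. ∎

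#### A.4.4 The Objective and Its Smoothness

Put $h:=1/(\vartheta R_p(b,\varepsilon))$, so that $hN\le\vartheta$. For every $k\ge0$, define the length scale
$$
\rho_k:=\rho\min\{1,hn^k/\varepsilon\}.
$$
The definition of $R_p$ and the assumption $\varepsilon\le\vartheta$ give $(h/\varepsilon)^jb^{j(j-1)/2}\ge\varepsilon/\vartheta$ for $0\le j\le p$. Therefore
$$
\prod_{j=1}^p\rho_{(j-1)g}\ge\frac{\rho^p\varepsilon}\vartheta,\qquad\frac{hn^k}{\rho_k^2}\le\frac\vartheta{\rho^2}\quad(k\le L),\qquad\frac\varepsilon{\rho_0}\le\frac\vartheta\rho.\tag{16}
$$

Use the Euclidean coordinates
$$
x_k:=\rho_k\big(t^k,\ y^k/\sqrt b,\ w^k/\sqrt b\big),\qquad x:=(x_0,\dots,x_L).
$$
Since $\rho_k$ is nondecreasing, $\rho_k\tilde\varphi$ is an $n^{\mathcal O(1)}$-Lipschitz affine function of $x$ for every level-$k$ argument. The same holds for $\rho_ka/\sqrt b$ in the level-$k$ circuit.

**The known quadratic.** Let $\mathcal P(x):=\sum_k\rho_k^2\mathcal P_k$. The identity $a_+^2=a^2-(-a)_+^2$ writes any $C^1$ quadratic spline as a quadratic minus a sum of squared positive parts. Thus
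$$
\mathcal P(x)=Q(x)-\tfrac12|B(x)_+|^2,
$$
where $Q$ is quadratic and $B$ is affine. Their derivatives satisfy $\|D^2Q\|_{\rm op},\|DB\|_{\rm op}\le n^{\mathcal O(1)}$. The quantities $|Q(0)|^{1/2}$, $|\nabla Q(0)|$, and $|B(0)|$ are at most $n^{\mathcal O(1)}\rho$.

Introduce slack variables $z\ge0$ and the quadratic polynomial
$$
q(x,z):=Q(x)+\tfrac12|z|^2-\langle z,B(x)\rangle
=\mathcal P(x)+\tfrac12|z-B(x)_+|^2+\langle z,(-B(x))_+\rangle.
$$
For $z\ge0$, we have $q\ge0$. The lower bound on $\Psi$ and the bound $|S|\le4$ also give
$$
q(x,z)\ge n^{-\mathcal O(1)}|(x,z)|^2-n^{\mathcal O(1)}\rho^2.\tag{17}
$$
Choose $\mu$ so that $\mu\|D^2q\|_{\rm op}\le\frac12$.

**The hidden part.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,3]$ and zero on $[4,\infty)$. The map $\mathcal C(v):=\chi(n(|v|^2-1))v$ is the identity for $|v|\le1+1/n$. Its norm is at most $1+2/n$, and its derivatives through order $p+1$ have norm $n^{\mathcal O(1)}$.

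Put $\bar\rho_k:=\max\{\rho_k,\rho_{(p-1)g}\}$. Define $E(x)$ to be $h$ times the sum of the terms (12), with each level-$k$ argument replaced by
$$
\frac{\bar\rho_k}{\rho_k}\,\mathcal C\Big(\frac{\rho_k}{\bar\rho_k}\tilde\varphi(u,w)\Big).
$$
Since $\bar\rho_k\le1$ and $(1+2/n)^{n+1}=\mathcal O(1)$, the derivatives of one term through order $p+1$ have norm at most
$$
n^{\mathcal O(1)}\,\frac{hn^{k_0}}{\rho_{k_0}}\ \bar\rho_{k_0}^{-p}\prod_{j=1}^J\frac{\bar\rho_{k_j}}{\rho_{k_j}}.\tag{18}
$$
By (13), the $j$th ratio is at most $\rho_{(p-1)g}/\rho_{(j-1)g}$ for $j\le p$, and it equals one for $j>p$.

If $hn^{k_0}\le\varepsilon$, then (18) is at most $n^{\mathcal O(1)}\varepsilon\rho^{-1}/\prod_{j=1}^p\rho_{(j-1)g}$. Otherwise all scales in (18) equal $\rho$, and $hn^{k_0}\le\vartheta$. In both cases, (16) gives
$$
\|D^iE\|_{\rm op}\le n^{\mathcal O(1)}\rho^{-p-1}\vartheta\le\sqrt\vartheta\qquad(2\le i\le p+1).\tag{19}
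$$
If $p=1$ and $N\le b$, we omit the cutoffs. Then $E$ is quadratic, and (19) follows from the middle inequality in (16).

Call $x$ *moderate* if all $\tilde\varphi$ have norm at most $1+1/n$ there. The cutoffs are inactive at moderate points. Let $\nabla_{\le k}$ denote the gradient in $x_0,\dots,x_k$. Only terms with $k_0\le k$ depend on these coordinates, so (16) gives, at moderate points,
$$
|E|\le\sqrt\vartheta,\qquad|\nabla_{\le k}E|\le n^{\mathcal O(1)}\max_{l\le k}\frac{hn^l}{\rho_l}\le\sqrt\vartheta\,\rho_k.\tag{20}
$$

**The objective.** Set
$$
f_Y(x,z):=\mu q(x,z)+E(x),
$$
with each coordinate of $x$ in $[-\frac12,\frac12]$ and each coordinate of $z$ in $[0,1]$. After translation, this domain is a unit cube of dimension $n^{\mathcal O(1)}b$. That fixes $C_*$. The objective ignores any remaining coordinates.

The map $Y\mapsto f_Y$ is affine. The choice of $\mu$ and (19) give all the required derivative bounds on $\mathbb R^d$.

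For the starting point, take $u=0$, solve $w=S(a)$ in each circuit, and put $z=B(x)_+$. This point has norm at most $n^{\mathcal O(1)}\rho<\frac12$. It has $q=0$, and it is moderate by Fact A.3. Equations (19) and (20) therefore give $|\nabla E(x)|\le\sqrt\vartheta(2+|x|)$ everywhere.

#### A.4.5 From KKT Points to Balanced States

Let $X=(x,z)$ be a point of the cube with $\operatorname{res}(X)\le2\varepsilon$.

**Step 1: Only the faces $z_c=0$ can be active.** The direction $-X$ is feasible, so $\langle\nabla f_Y(X),X\rangle\le2\varepsilon|X|$. Since $q$ is quadratic,
$$
\langle\nabla q(X),X\rangle=2q(X)-2q(0)-\langle\nabla q(0),X\rangle.
$$
Together with (17) and the bound on $\nabla E$, this gives
$$
|X|^2\le n^{\mathcal O(1)}(\rho+\sqrt\vartheta)(1+|X|^2).
$$
Hence $|X|<\frac12$ for sufficiently small $\rho$ and $\vartheta$.

The residual condition in $z$ and nonexpansiveness of projection now give $|z-B(x)_+|\le2\varepsilon/\mu$. Substituting this into the residual condition in $x$ yields
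$$
|\mu\nabla\mathcal P(x)+\nabla E(x)|\le n^{\mathcal O(1)}\varepsilon.\tag{21}
$$

**Step 2: All circuits are accurate.** Put $\tau_k:=\sum_{l\le k}\rho_lr_l$. The $w^l$ part of (15) and Fact A.2 bound $\rho_l\|\xi^l\|$ by $n^{\mathcal O(1)}|\nabla_{x_l}\mathcal P|$. The $u^l$ part then bounds $\rho_l\|u^l-\bar u^l\|$, because only circuits of levels at most $l$ read $u^l$. Thus
$$
\tau_k\le n^{\mathcal O(1)}|\nabla_{\le k}\mathcal P(x)|.\tag{22}
$$

We prove $r_k\le\eta$ by downward induction on $k$. Assume it for all higher levels. Form $x'$ from $x$ by replacing the variables of levels at most $k$ with $\bar u$ and $w^*(\bar u)$. The point $x'$ is moderate by Facts A.2 and A.3.

Equation (14) and $|S|\le4$ give $|x-x'|\le n^{\mathcal O(1)}(\rho_k+\tau_k)$. Combining (19)–(22), we get
$$
\tau_k\le n^{\mathcal O(1)}\big(\varepsilon+\sqrt\vartheta\,\rho_k+\sqrt\vartheta\,\tau_k\big).
$$
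By (16), $\varepsilon\le\sqrt\vartheta\,\rho_k$. Absorbing the last term gives $r_k\le\tau_k/\rho_k\le n^{\mathcal O(1)}\sqrt\vartheta\le\eta$. In particular, $x$ is moderate.

**Step 3: The state $\bar u$ is balanced.** Let $u'\in U$ differ from $\bar u$ only at level $k$, and take $\zeta$ from Fact A.3. In the coordinates $x$, it has length at most $n^{\mathcal O(1)}\rho_k$. Since $D\mathcal P[\zeta]\le0$, equation (21) gives
$$
DE(x)[\zeta]\ge-n^{\mathcal O(1)}\varepsilon\rho_k\ge-n^{\mathcal O(1)}\rho\,hn^k.
$$
Only terms with $k_0\le k$ vary along $\zeta$. Comparing their arguments and tangents by Fact A.3 gives
$$
\big|DE(x)[\zeta]-hDF(\bar u)[u'-\bar u]\big|\le n^{\mathcal O(1)}\eta\,hn^k.
$$
We choose $\eta$, and later $\rho$, so that each of these two errors is at most $\frac12\delta hn^{k-1}$. Then $DF(\bar u)[u'-\bar u]\ge-\delta n^{k-1}$, so $\bar u$ is balanced.

**Step 4: The gap and the decoder.** A global minimizer on the cube has residual zero, so it is moderate by Step 2. Since $q\ge0$, equation (20) bounds the initial gap by $2\sqrt\vartheta\le1$. Therefore $f_Y\in\mathcal F_p$.

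The decoder reads the register $y_n^L$ and clips it to $[-1,1]^m$. If $X$ is an $\varepsilon$-KKT point, then (1) lets us apply Steps 1–3 to $X^+$. Since $|X-X^+|\le\varepsilon$, the decoded registers of $X$ and $X^+$ are within distance $\varepsilon/\rho_L\le\frac18$. This proves the lemma. ∎
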